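# Robust Appointment Scheduling with Waiting Time Guarantees and a Flexible Service Order

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** A waiting time guarantee tells a customer how late service may begin, but not who is served first. We ask what a provider who gives such guarantees gains by choosing the service order during the day. ***Methodology/results:*** We assume interval service times, a known number of no-shows, and constant idle time costs. When everyone shows up, fixing the order raises the worst-case cost by a factor of at most $2+1/c_o$, where $c_o>0$ is the ratio of overtime cost to idle time cost. This factor is best possible. If, in addition, no guarantee is shorter than the longest service time, a priority rule is optimal even among policies that foresee all service times, but finding the best priority list is strongly NP-hard. For no-show rates below one half, a common maximum service time, and guarantees that are positive integer multiples of it, we give a formula for how far a session can be overbooked without overtime. Its error before rounding vanishes as the session grows with the no-show rate and the largest guarantee held fixed. ***Managerial implications:*** In these settings, a flexible order lets customers pool their patience. At low no-show rates, overbooking under a fixed order is limited by a low quantile of the guarantees. Under a flexible order, it is governed by their averages.

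## 1. Introduction

Customers differ in how long they can wait. In a radiology department, an outpatient may accept half an hour, while an inpatient can be called from the ward at almost any time. Bauerhenne, Kolisch, and Schulz (2026) capture such differences with individual waiting time guarantees that must hold in every scenario. They choose appointment times and a service order that minimize the worst-case cost of idle time and overtime.

They also observe that appointment times need not increase along the service order. A patient customer may be booked early and served late. The provider may therefore stand idle while this customer waits, although no guarantee requires it. Serving the customer at once is not always safe either, because the service may delay someone with a tight guarantee.

This paper asks how much is gained by serving out of turn when every guarantee must still be kept. Appointment times are announced in advance, and only the service order reacts to the day. Idle time costs are constant throughout. We make three contributions.

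**Optimal Policies.** Suppose that everyone shows up and that each guarantee is at least the longest service time. We prove that it is optimal to book according to a priority list and always serve the waiting customer who ranks highest on it. Foreseeing the service times does not lower the worst-case cost. Finding the best list is strongly NP-hard even for identical service time intervals, whereas the best fixed order is found by sorting.

**The Price of a Fixed Order.** Without no-shows, and for arbitrary guarantees, the supremum of the ratio between the two optimal costs is $2+1/c_o$. This is $2.8$ for the overtime cost in the case study of Bauerhenne et al. (2026). With no-shows, no finite ratio exists.

**Pooling of Patience.** We give an $O(n\log n)$ rule under which patient customers cover for impatient ones. It shows that flexibility replaces an extreme value by an average, up to explicit error terms and provided that each guarantee is at least the longest service time. We prove this for the cost under proportional service time intervals without no-shows, and for overbooking under arbitrary intervals with few no-shows. For unit maximum service times and positive integer guarantees, we obtain a sharper overbooking formula for every no-show rate below one half.

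Section 2 discusses related work. Section 3 presents the model, its complexity, and the optimal policy. Section 4 quantifies the value of flexibility, Section 5 gives examples, and Section 6 concludes. The proofs are in the Appendix.

## 2. Literature Review

Cayirli and Veral (2003) survey appointment scheduling. Two streams of research bear on our question.

### 2.1. Robustness and Waiting Tolerances

Mittal et al. (2014) and Schulz and Udwani (2019) minimize worst-case idle and waiting costs under interval uncertainty. Qi (2017) and Wang et al. (2024) measure delays against tolerance thresholds, and Benjaafar et al. (2023) constrain expected waiting times. Zacharias and Pinedo (2014) study overbooking with expected costs.

The closest work is Bauerhenne et al. (2026), whose uncertainty sets, guarantees, and objective we adopt. For unit idle time costs and zero no-shows, they prove that an optimal fixed order sorts customers by $\bar p_j-\underline p_j+(1+c_o)W_j$, in the notation below. They call this the SVF-WTG rule. Our appointment times follow their As Soon As Possible (ASAP) rule, and the fixed-order part of Theorem 2 restates their cost calculation.

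### 2.2. Flexible Service Orders

**2.2.1. Adaptive Scheduling.** Green et al. (2006) study dynamic priorities among patient classes in a diagnostic facility. Samorani and Ganguly (2016) ask when an early patient should be seen out of turn. Both optimize expected performance. Cohen et al. (2023) compare static and adaptive robust policies on parallel machines.

**2.2.2. Queues and Flow Shops.** The idea that priorities redistribute a fixed amount of waiting goes back at least to Kleinrock (1965). Average deadlines govern earliest-deadline-first queues in heavy traffic (Doytchinov et al. 2001). Our Lemma 2 adapts the standard busy period argument for non-preemptive priorities; see Liebeherr et al. (1996). We also encounter the two-machine flow shop with time lags. Mitten (1959) solves it when both machines use the same order. Without this restriction, it is strongly NP-hard even for unit operations (Yu et al. 2004). The lower bound in Theorem 4 uses the averaging idea of Yu (1996), and one bound in Theorem 6 uses shifting in the manner of Hochbaum and Maass (1985).

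**2.2.3. Our Contribution.** In the queueing results above, the arrivals are given. We design the arrivals of a finite set of customers jointly with the policy, subject to hard individual guarantees. We know of no earlier optimal policy or tight bound on the value of flexibility in this setting.

## 3. Robust Appointment Scheduling with a Flexible Service Order

Section 3.1 defines the problem, Section 3.2 shows that it is hard, and Section 3.3 reduces it to the choice of two orders.

### 3.1. Mathematical Model

One provider with regular working time $L$ serves customers $[n]=\{1,\dots,n\}$. Customer $j$ has a service time in $[\underline p_j,\bar p_j]$, where $\underline p_j\ge0$ and $\bar p_j>0$, and a guarantee $W_j\ge0$. We number the customers so that $W_1\le\dots\le W_n$. Exactly $k\ge1$ customers show up, all on time, and $r=n-k$ do not. A *scenario* specifies who shows up and the realized service times $q_j$, with $q_j=0$ for a no-show.

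For a vector $v$ and a set $J$, write $v(J)=\sum_{j\in J}v_j$. Let $\bar P=\bar p([n])$, $\underline P=\underline p([n])$, $p_{\max}=\max_j\bar p_j$, and $x^+=\max\{x,0\}$.

A *plan* consists of appointment times $A_j\ge0$ and a policy. The policy decides whom to serve and when, using the arrivals and completions observed so far. Services cannot overlap or be interrupted. The plan is *feasible* if, in every scenario, each customer $j$ who shows up starts service in $[A_j,A_j+W_j]$.

Idle time costs $1$ per unit and overtime costs $c_o>0$ per unit. If the last service ends at $C$, the cost is

$$
\max\{C,L\}-q([n])+c_o(C-L)^+=\max\big\{L-q([n]),\ (1+c_o)C-q([n])-c_oL\big\}. \tag{1}
$$

Let FLEX be the infimum of the worst-case cost over feasible plans. Let FIX be the same infimum over plans that follow one predetermined order, as in Bauerhenne et al. (2026). A *clairvoyant* plan learns the scenario once the appointment times are fixed.

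The following assumption is used only where stated.

**Assumption 1.** $W_j\ge p_{\max}$ for all $j$.

### 3.2. Complexity Analysis

Without no-shows, FIX is computed by sorting. Flexibility changes this, even if customers differ only in their guarantees.

**Theorem 1 (NP-Hardness).** *For every fixed rational $c_o>0$, computing FLEX is strongly NP-hard. This holds even if $k=n$, all customers have the same service time interval $[\rho,1]$, and all guarantees are positive integers.*

The reduction is from 3-Partition. To avoid idle time, the provider needs a reserve of waiting customers that grows over the day. In the constructed instance, each additional place in this reserve must be filled by a chain of customers whose spare patience exactly spans the rest of the session.

### 3.3. Reformulation

Define the intermediate service times

$$
\tilde p_j=\frac{\underline p_j+c_o\bar p_j}{1+c_o}.
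$$

For an order $\pi$ of the customers, let $S_j^\pi$ and $\tilde S_j^\pi$ be the sums of $\bar p_i$ and $\tilde p_i$ over the predecessors $i$ of $j$. The ASAP appointment times for full attendance are $A_j^\pi=(S_j^\pi-W_j)^+$.

The *priority rule* with list $\pi$ works as follows. Whenever the provider is free and someone is waiting, it starts the waiting customer who comes first in $\pi$. A customer arriving at that moment counts as waiting.

For two orders $\pi$ and $\sigma$, put

$$
I(\pi,\sigma)=\max_j\big(S_j^\pi-W_j-\tilde S_j^\sigma\big)^+,\qquad
F(I)=\max\{L-\underline P,\ c_o(\bar P-L)+(1+c_o)I\}.
$$

Let $I^{\rm fix}=\min_\pi I(\pi,\pi)$ and $I^{\rm flex}=\min_{\pi,\sigma}I(\pi,\sigma)$.

**Theorem 2 (Optimal Policy).** *Let $k=n$.*

*(i) We have $\mathrm{FIX}=F(I^{\rm fix})$. Every feasible plan, even a clairvoyant one, has worst-case cost at least $F(I^{\rm flex})$.*

*(ii) Under Assumption 1, $\mathrm{FLEX}=F(I^{\rm flex})$. If $(\pi,\sigma)$ attains $I^{\rm flex}$, then the times $A^\pi$ and the priority rule with list $\pi$ form an optimal plan.*

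Here $\pi$ is the order of service on the slowest day, and $\sigma$ can be taken to be the order of arrival.

**Remark 1.** Consider a two-machine flow shop with processing times $\bar p_j$ and $\tilde p_j$ and minimum time lags $K-W_j-\bar p_j$, for a large constant $K$. Its makespan under machine orders $\pi$ and $\sigma$ is $K+\tilde p([n])+\max_j(S_j^\pi-W_j-\tilde S_j^\sigma)$. Fixed service orders thus correspond to permutation schedules, and the SVF-WTG rule coincides with the rule of Mitten (1959) for these data.

**Remark 2.** Part (ii) can fail without Assumption 1. Let $L=0$. Take two customers with interval $[0,1]$ and guarantee $0$, and a third with service time $2$ and guarantee $2$. The orders $\pi=(1,2,3)$ and $\sigma=(3,1,2)$ give $F(I^{\rm flex})=4c_o$. In a feasible plan, we may assume $A_2-A_1\ge1$. If $2\le A_2-A_1<3$, the scenario $q=(1,1,2)$ leaves at least one unit of idle time between these appointments. Otherwise, $q=(0,1,2)$ does. Hence $\mathrm{FLEX}\ge1+4c_o$.

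## 4. The Value of a Flexible Service Order

We now compare fixed and flexible orders. Table 1 lists the cases considered.

**Table 1. Problem Variants and Results**

| | Problem variant | Result |
|---|---|---|
| Section 4.1 | Zero no-shows | Tight cost ratio |
| Section 4.2 | Zero no-shows, proportional intervals, Assumption 1 | Cost formula with additive error |
| Section 4.3 | Few no-shows, arbitrary intervals, Assumption 1 | Overbooking bounds |
| Section 4.3 | $r<n/2$, unit maximum service times, positive integer guarantees | Overbooking formula for long sessions |

### 4.1. The Price of a Fixed Order for Zero No-Shows

The largest possible saving depends on the overtime cost and on the relative width of the intervals.

**Theorem 3 (Price of a Fixed Order).** *Let $k=n$ and $\underline p_j\le\rho\bar p_j$ for all $j$, where $\rho\in[0,1]$. Then*

$$
\mathrm{FIX}\le\Big(2+\frac{\rho}{c_o}\Big)\mathrm{FLEX}
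\qquad\text{and}\qquad
\mathrm{FIX}\le\mathrm{FLEX}+(1+c_o)(W_n-W_1).
$$

*For every $\rho<1$, the factor is best possible, even with identical intervals, two distinct guarantees, and Assumption 1.*

The supremum of the ratio over all instances without no-shows is therefore $2+1/c_o$. The second inequality shows that the gain comes from differences in patience and disappears under a common guarantee.

### 4.2. A Polynomial-Time Pooling Rule

Suppose that the provider wants a backlog of $\gamma$ time units on the slowest day. Under a fixed order, every arriving customer must tolerate a wait of $\gamma$. Now let a group $X$ with guarantee $\gamma+u$ arrive just before a group $Y$ with guarantee $\gamma-a$. If $X$ brings work $a$ and $Y$ brings work $u$, then serving $Y$ first gives both groups exactly the wait they tolerate.

Algorithm 1 repeats this exchange. Its input is a target backlog $g(t)=g_0+\kappa t$ with $\kappa\ge0$, where $t$ is the work booked so far. Let

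$$
D=W_n-W_1+p_{\max},\qquad t_i=\bar p_1+\dots+\bar p_{i-1}.
$$

**Algorithm 1 (Pooling Rule).** Start with empty lists $\pi$ and $\sigma$. Repeat the following while customers remain.

1. Let $t$ be the sum of $\bar p_j$ over the placed customers, and set $\gamma=g(\min\{t+D,\bar P\})$. Let $U$ list the remaining customers with $W_j\ge\gamma$ and $V$ the other remaining customers, each by increasing index.
2. If $V$ is empty, append the first customer of $U$ to both lists and begin the next iteration.
3. Set $a=\gamma-\min_{j\in V}W_j$. If $\bar p(U)<a$, stop with failure. Otherwise, set $u=\min_{j\in U}W_j-\gamma$.
4. Let $X$ be the longest prefix of $U$ with $\bar p(X)\le a$. Let $Y$ be the shortest prefix of $V$ with $\bar p(Y)\ge u$ and $X\cup Y\neq\emptyset$. If there is none, let $Y=V$.
5. Append $X$ and then $Y$ to $\sigma$. Append $Y$ and then $X$ to $\pi$.

After sorting, the rule runs in linear time, because $U$ is always a suffix of the customers and $V$ can be kept as a queue.

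**Lemma 1 (Pooling).** *Let $\varepsilon=4\kappa D+3D^2/\bar P$, and suppose that*

$$
\sum_{j\ge i}\bar p_jW_j\ \ge\ \int_{t_i}^{\bar P}\big(g(t)+\varepsilon\big)\,dt\qquad\text{for all }i\in[n]. \tag{2}
$$

*Then Algorithm 1 does not fail, and its orders satisfy*

$$
S_j^\pi-S_j^\sigma+g(S_j^\sigma)\le W_j+p_{\max}\qquad\text{for all }j. \tag{3}
$$

*If $\kappa=0$, all $\bar p_j=1$, and $g_0$ and all $W_j$ are integers, then (3) holds without the term $p_{\max}$.*

For proportional intervals, the rule nearly attains an averaging lower bound.

**Theorem 4 (From Maxima to Averages).** *Let $k=n$ and $\underline p_j=\rho\bar p_j$ for all $j$. Put $\kappa=(1-\rho)/(1+c_o)$ and*

$$
\phi_j=\kappa\Big(t_j+\frac{\bar p_j}{2}\Big)-W_j,\qquad
\Phi=\max_j\phi_j,\qquad
\Psi=\max_i\frac{\sum_{j\ge i}\bar p_j\phi_j}{\sum_{j\ge i}\bar p_j}.
$$

*Then*

$$
\Phi-\kappa p_{\max}\le I^{\rm fix}\le\Phi^+,\qquad
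\Psi-\kappa p_{\max}\le I^{\rm flex}\le\Big(\Psi+p_{\max}+4\kappa D+\frac{3D^2}{\bar P}\Big)^+.
$$

*Algorithm 1 finds orders that satisfy the last bound.*

The number $\phi_j$ measures how far accumulated uncertainty exceeds the patience of customer $j$. Under Assumption 1, Theorem 2 turns these bounds into costs. A fixed order pays for the largest excess, and a flexible order pays for the largest tail average. If $\bar P$ grows while $D$ and the total uncertainty $\bar P-\underline P$ stay bounded, all error terms except $p_{\max}$ vanish.

### 4.3. Overbooking under No-Shows

Let $T$ be the worst-case end of the last service under a feasible plan. Then $\bar P-T$ is the amount by which the booked work can exceed the session length with no risk of overtime. We call its supremum the *overbooking capacity* and denote it by $B^{\rm fix}$ or $B^{\rm flex}$.

Let $R$ be the sum of the $r$ smallest $\bar p_j$. Let $\bar W=\sum_j\bar p_jW_j/\bar P$ be the work-weighted mean guarantee.

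**Theorem 5 (Overbooking for Arbitrary Intervals).** *If $2rp_{\max}<\bar P$, then $B^{\rm fix}\le W_{2r+1}$. If Assumption 1 also holds, then*

$$
\min\Big\{R,\ \bar W-p_{\max}-\frac{3D^2}{\bar P}\Big\}\ \le\ B^{\rm flex}\ \le\ \min\Big\{R,\ \frac{\bar W+p_{\max}}{1-2rp_{\max}/\bar P}\Big\}.
$$

Under a fixed order, $2r+1$ impatient customers therefore cap overbooking, however patient the others are. The bounds on $B^{\rm flex}$ drift apart as the no-show rate grows. For equal maximum service times, we close this gap.

**Theorem 6 (Overbooking Formula).** *Let $1\le r<n/2$, let $\bar p_j=1$ for all $j$, and let all guarantees be positive integers. Put*

$$
M=\min\Big\{\frac{1}{n-2r}\sum_{j>2r}W_j,\ \ \frac{1}{k-1}\sum_{j=1}^nW_j\Big\}.
$$

*Then*

$$
\min\Big\{r,\ \Big\lfloor M-\frac{12W_n^2}{n-2r}\Big\rfloor\Big\}\ \le\ B^{\rm flex}\ \le\ \min\{r,\lfloor M\rfloor\}.
$$

*A priority rule achieves the lower bound. The upper bound also holds for clairvoyant plans.*

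The fixed-order bound $W_{2r+1}$ is the minimum of the $n-2r$ largest guarantees. The first term of $M$ is their mean. The second term is essentially the total patience booked per customer who shows up. Both terms can exceed $\bar W$, because the customers at the beginning and at the end of the session can share the required patience between them.

**Remark 3.** Theorem 3 has no analogue with no-shows. Take six customers with service time exactly $1$, guarantees $1,1,1,1,1,5$, and $k=L=4$. The appointment times $0,0,1,2,3,0$ with priority list $(1,\dots,6)$ keep all guarantees and always finish at time $4$. Thus $\mathrm{FLEX}=0$. Theorem 5 gives $B^{\rm fix}\le1$, so $\mathrm{FIX}\ge1+c_o$.

## 5. Numerical Examples

The following instances are constructed for illustration and can be checked by hand.

### 5.1. Uncertain Service Times

Consider twenty customers with service times between 15 and 25 minutes, no no-shows, $L=420$, and $c_o=1.25$. Eighteen have a guarantee of 30 minutes, and two are on call for 480 minutes. The SVF-WTG order $\pi$ serves these two last. It gives $(1+c_o)I^{\rm fix}=170-67.5=102.5$, and hence $\mathrm{FIX}=202.5$.

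Moving the two customers to the front of $\sigma$ gives $(1+c_o)I(\pi,\sigma)=10$. The cost is then $\max\{120,110\}=120=F(0)$, which is optimal. The worst-case cost falls by about 41% although no appointment time changes.

### 5.2. No-Shows

Let $\bar p_j=1$ and let the no-show rate be 20%. Half of the customers have guarantee $1$, and half have guarantee $6$. Then $B^{\rm fix}\le1$. As $n$ grows, $M$ tends to $4.375$, so $B^{\rm flex}=4$ in all sufficiently long sessions. This exceeds the mean guarantee of $3.5$.

The error term in Theorem 6 is too large to be informative for short sessions, but pooling still works there. For $n=20$, blocks of two patient and at most three impatient customers sustain a backlog of $3$, so $B^{\rm flex}\ge3$.

## 6. Conclusion

Waiting time guarantees leave the service order open, and this freedom can be valuable. With constant idle time costs and zero no-shows, fixing the order costs up to a factor of $2+1/c_o$. If every guarantee covers one longest service, a priority rule captures the entire gain. Under the same condition on the guarantees, the pooling rule lets overbooking draw on the mean guarantee.

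Three cases remain open. We have no optimal policy when some guarantees are shorter than a service, where Remark 2 shows that the lengths of idle gaps matter. We have not minimized the full cost (1) when no-shows and service time uncertainty occur together. Finally, our proofs do not cover idle time costs that vary over the session.

## Appendix. Proofs

The proofs appear in order of logical dependence. We write $s_j$ for the start of service of customer $j$, and $J_j^\sigma$ for the set consisting of $j$ and its successors in $\sigma$.

### A.1. The Priority Rule

**Lemma 2.** *Fix appointment times and a scenario, and apply the priority rule with list $\pi$.*

*(i) For every order $\sigma$, we have $C\le\max_j\big(A_j+q(J_j^\sigma)\big)$.*

*(ii) Let $j$ show up. There is a set $Q$, consisting of $j$ and some of its $\pi$-predecessors, that is served back to back from a time $t$, with $j$ last, such that one of the following holds:*

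- *(a) $t\le A_i$ for all $i\in Q$;*
- *(b) there is a $\pi$-successor $l$ of $j$ such that $A_l<A_i$ and $t<A_i+p_{\max}$ for all $i\in Q$.*

*(iii) Suppose that Assumption 1 holds and that $A_i=(d_i-W_i)^+$ with $d_i\ge0$ for all $i$. Then $t\le d_i$ for all $i\in Q$. In particular, the plan with appointment times $A^\pi$ is feasible for every $k$.*

*Proof.* (i) Let the last busy period start at $t$ and serve the set $J$. The rule never idles while someone waits, so $A_i\ge t$ for all $i\in J$. If $j$ is the $\sigma$-first member of $J$, then $C=t+q(J)\le A_j+q(J_j^\sigma)$.

(ii) Go backward from $j$ as long as the previous service belongs to a $\pi$-predecessor of $j$ and ends exactly when the next one starts. This defines $Q$ and $t$. If we stop at an idle period or at the first service of the day, (a) holds. Otherwise, the previous service belongs to a $\pi$-successor $l$ of $j$ and starts at some $t'\ge\max\{A_l,t-p_{\max}\}$. Since the rule chose $l$, no member of $Q$ had arrived by $t'$. This gives (b).

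(iii) In case (a), $t\le A_i\le d_i$. In case (b), $A_i>0$, so $t<A_i+p_{\max}\le A_i+W_i=d_i$. For the times $A^\pi$, take $d_i=S_i^\pi$ and let $i$ be the $\pi$-first member of $Q$. Then

$$
s_j\le t+S_j^\pi-S_i^\pi\le S_j^\pi\le A_j^\pi+W_j.\qquad\square
$$

**Proof of Theorem 2.** Fix appointment times $A$ and an order $\sigma$. For each $j$, the expression

$$
(1+c_o)\big(A_j+q(J_j^\sigma)\big)-q([n])-c_oL
$$

is maximized by long services in $J_j^\sigma$ and short services elsewhere. Its maximum is $c_o(\bar P-L)+(1+c_o)(A_j-\tilde S_j^\sigma)$. Hence, if we replace $C$ in (1) by $\max_j(A_j+q(J_j^\sigma))$, the worst-case cost becomes

$$
F\Big(\max_j\big(A_j-\tilde S_j^\sigma\big)\Big). \tag{4}
$$

This value is nondecreasing in $A$. For $A=A^\pi$ it equals $F(I(\pi,\sigma))$, because $\min_j\tilde S_j^\sigma=0$.

Consider any feasible plan, possibly clairvoyant. Let $\pi$ be its service order when $q=\bar p$. The guarantees force $A\ge A^\pi$. Let $\sigma$ sort the customers by appointment time. Nobody in $J_j^\sigma$ arrives before $A_j$, so $C\ge A_j+q(J_j^\sigma)$ for all $j$ in every scenario. By (4), the worst-case cost is at least $F(I(\pi,\sigma))$.

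For a fixed order $\pi$, the same bound on $C$ holds with $\sigma=\pi$. Use the times $A^\pi$ and start each service as early as the order allows. Then $C=\max_j(A_j^\pi+q(J_j^\pi))$, and induction gives $s_j\le S_j^\pi$, so the plan is feasible. This proves (i). Part (ii) follows from (4) and Lemma 2(i) and (iii). $\square$

### A.2. Complexity

**Proof of Theorem 1.** An instance of 3-Partition consists of $3m$ integers $e_i\in(Z/4,Z/2)$ with sum $mZ$. It asks for a partition into $m$ groups of sum $Z$ and is strongly NP-complete (Garey and Johnson 1979). After scaling, $Z$ and all $e_i$ are multiples of $m$, and $Z\ge\max\{3,1+c_o\}$.

*Construction.* Put $N=3Z$, $n=(m+1)N+1$, and $\rho=1-(1+c_o)/N$. Then $\tilde p_j=1-1/N$. Put $L=\tilde p([n])$, so that $F$ is strictly increasing on $[0,\infty)$. Let $W_j=1+w_j$, where the numbers $w_j$ are

$$
e_1,\dots,e_{3m},\qquad lN-Z\quad(l=1,\dots,m),\qquad\text{and }n-4m\text{ zeros}.
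$$

By Theorem 2, $\mathrm{FLEX}=F(0)$ exactly when $I^{\rm flex}=0$.

Call a partition of the positive $w_j$ into groups with sums $N,2N,\dots,mN$ *exact*. The item $lN-Z$ exceeds both $(l-1)N$ and $Z$. By downward induction on $l$, it must lie in the group with sum $lN$, where it leaves room $Z$. Thus an exact partition exists if and only if the 3-Partition instance is solvable. It remains to show that an exact partition exists if and only if $I^{\rm flex}=0$.

Let $x_j$ and $y_j$ count the predecessors of $j$ in $\pi$ and $\sigma$. Put $f(y)=y+1-\lceil y/N\rceil$. By integrality, $I(\pi,\sigma)=0$ is equivalent to

$$
x_j-f(y_j)\le w_j\qquad\text{for all }j. \tag{5}
$$

We have $f(0)=f(1)=1$. The values $f(1),\dots,f(n-1)$ consist of $1,\dots,n-1-m$ and one extra copy of each $a_h=hN+1-h$, for $h\in[m]$. The values missing from $[n-1]$ are $z_h=n-h$, for $h\in[m]$. Note that

$$
z_h-a_h=(m+1-h)N,\qquad a_h\equiv z_h\equiv1-h\pmod m.
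$$

Since $\sum_jw_j=\sum_h(z_h-a_h)$, the slacks in (5) always sum to $f(0)=1$.

*From orders to a partition.* Suppose that (5) holds. The customer with $x_j=0$ has slack $w_j+f(y_j)\ge1$. Hence this customer has $w_j=0$ and $f(y_j)=1$, and all other inequalities are tight. For each other customer, draw an arc from $f(y_j)$ to $x_j$. It has length $w_j$.

After deleting loops, we have an acyclic graph on $[n-1]$. Out-degree exceeds in-degree by one at each $a_h$, falls short by one at each $z_h$, and equals it elsewhere. The arcs therefore decompose into $m$ paths from the nodes $a_h$ to the nodes $z_h$. All lengths are multiples of $m$, so the path from $a_h$ ends at $z_h$. The paths form an exact partition.

*From a partition to orders.* Arrange the group with sum $z_h-a_h$ as a path from $a_h$ to $z_h$ with arc lengths $w_j$. The paths are disjoint because their residues modulo $m$ differ. At every node of $[n-1]$ without an entering arc, add a loop and assign it a new customer with $w_j=0$.

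There are now $n-1$ arcs. Their heads are $1,\dots,n-1$, and their tails form the multiset $f(1),\dots,f(n-1)$. This defines positions $x_j$ and $y_j$ that satisfy (5). The one remaining customer receives $x_j=y_j=0$.

The construction has size polynomial in $m$ and $Z$. $\square$

### A.3. The Price of a Fixed Order

**Proof of Theorem 3.** Put $\kappa=(1-\rho)/(1+c_o)$ and $H=\bar P-\tilde p([n])$. Then $\bar p_j-\tilde p_j\ge\kappa\bar p_j$ for all $j$. Let $(\pi,\sigma)$ attain $I=I^{\rm flex}$. Since $\tilde S_j^\sigma\le\tilde p([n])$, we have $\bar p(J_j^\pi)+W_j\ge H-I$. Therefore

$$
S_j^\pi-\tilde S_j^\pi-W_j\ \le\ H-\kappa\bar p(J_j^\pi)-W_j\ \le\ H-\kappa(H-I)\ \le\ I+(1-\kappa)H.
$$

By Theorem 2(i) and the identity $(1+c_o)(1-\kappa)=c_o+\rho$, it follows that $\mathrm{FIX}\le\mathrm{FLEX}+(c_o+\rho)H$. On the other hand,

$$
\mathrm{FLEX}\ge F(0)\ge\frac{c_o}{1+c_o}(L-\underline P)+\frac{1}{1+c_o}\,c_o(\bar P-L)=c_oH.
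$$

Together, these prove the first inequality.

For the second, fix $j$ and let $i$ be the $\sigma$-first member of $J_j^\pi$. Then $S_i^\pi\ge S_j^\pi$ and $\tilde S_i^\sigma\le\tilde S_j^\pi$. Hence $I(\pi,\pi)\le I(\pi,\sigma)+W_n-W_1$, and Theorem 2(i) gives the claim.

For tightness, let $\rho<1$. Take $n$ customers with interval $[\rho,1]$, and let $L=(1-\kappa)n$. Then $F(I)=c_o\kappa n+(1+c_o)I$. Give $\lceil\kappa n\rceil$ customers the guarantee $n$ and the others the guarantee $1$. Put the former last in $\pi$ and first in $\sigma$. They contribute nothing to $I(\pi,\sigma)$. Order the others alike in both lists. Such a customer has $i\le(1-\kappa)n$ predecessors in $\pi$, and

$$
i-1-(1-\kappa)(i+\lceil\kappa n\rceil)\le\kappa i-\kappa(1-\kappa)n\le0.
$$

Thus $\mathrm{FLEX}=c_o\kappa n$. In any fixed order, the last customer with guarantee $1$ has at least $(1-\kappa)n-2$ predecessors, so $I^{\rm fix}\ge\kappa(1-\kappa)n-3$. As $n\to\infty$, the ratio tends to $1+(1+c_o)(1-\kappa)/c_o=2+\rho/c_o$. $\square$

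### A.4. The Pooling Rule

**Proof of Lemma 1.** *Inequality (3).* In Step 4, write $x=\bar p(X)$ and $y=\bar p(Y)$. Then

$$
a-p_{\max}\le x\le a,\qquad y\le u+p_{\max},\qquad a+u\le W_n-W_1.
$$

Every iteration thus places work at most $D$, and each customer it places has $g(S_j^\sigma)\le\gamma$. The difference $S_j^\pi-S_j^\sigma$ is $0$ in Step 2, $y$ on $X$, and $-x$ on $Y$. In these three cases, $W_j-\gamma$ is at least $0$, $u$, and $-a$, respectively. This gives (3). In the integer case, $x=a\ge1$ and $y\le u$, so the term $p_{\max}$ is not needed.

*The rule does not fail.* Suppose that it does. Call a completed iteration *clearing* if it leaves no customer with $W_j<\gamma$. Every iteration that uses Step 2 or has $y<u$ is clearing. Let $J$ be the set remaining after the last clearing iteration, or $J=[n]$ if there is none.

The level $\gamma$ never decreases. Hence the members of $J$ were in $U$ in every iteration up to and including the last clearing one. Each iteration removes only members of $V$ and a prefix of $U$. Therefore $J=\{i,\dots,n\}$ for some $i$. If $i>1$, the level of the last clearing iteration is at least $g(t_i)$, so $W_i\ge g(t_i)$.

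Put $\alpha=g(\bar P)-W_i$. In all later iterations, $0<a\le\alpha$. Let $\operatorname{sp}(X)$ be the difference between the largest and smallest guarantee in $X$, with $\operatorname{sp}(\emptyset)=0$. Each later completed iteration has $y\ge u$, and hence $xu\le ya$. Consequently,

$$
\sum_{j\in X\cup Y}\bar p_j(W_j-\gamma)\le x\big(u+\operatorname{sp}(X)\big)+y\big(\operatorname{sp}(Y)-a\big)\le\alpha\operatorname{sp}(X)+D\operatorname{sp}(Y).
$$

Successive sets $X$ have increasing indices, so their spreads sum to at most $D$. Successive sets $Y$ also have increasing indices, and their guarantees lie in $[W_i,g(\bar P)]$. Their spreads therefore sum to at most $\alpha$. In the failing iteration, $\bar p(U)<\alpha$ and $\gamma>W_1$. The sum of $\bar p_j(W_j-\gamma)$ over all remaining customers is thus less than $\alpha D$.

An iteration that starts at $t$ has $\gamma\le g(s)+\kappa D$ for all $s\ge t$. Adding the bounds above gives

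$$
\sum_{j\ge i}\bar p_jW_j<\int_{t_i}^{\bar P}\big(g(s)+\kappa D\big)\,ds+3\alpha D.
$$

If $i>1$, then $\alpha\le\kappa(\bar P-t_i)$, which contradicts (2). If $i=1$, condition (2) for the index $n$ gives $W_n\ge g(t_n)+\varepsilon\ge g(\bar P)$. Then $\alpha\le D$, which again contradicts (2). $\square$

**Proof of Theorem 4.** Here $\tilde p=(1-\kappa)\bar p$. The order $(1,\dots,n)$ gives $I^{\rm fix}\le\Phi^+$. In any order, the last of the customers $1,\dots,j$ has guarantee at most $W_j$ and is preceded by work at least $t_j+\bar p_j-p_{\max}$. Hence $I^{\rm fix}\ge\phi_j-\kappa p_{\max}$.

Next, fix $\pi$ and $\sigma$. Define a measure-preserving bijection $v$ of $[0,\bar P)$ by $v(S_j^\pi+s)=S_j^\sigma+s$ for $0\le s<\bar p_j$. At $t=S_j^\pi+s$,

$$
t-(1-\kappa)v(t)\le W_j+I(\pi,\sigma)+\kappa p_{\max}.
$$

Integrate over $t\in[t_i,\bar P)$. The integral of $v(t)$ is at most that of $t$. The integral of the guarantees is at most $\sum_{j\ge i}\bar p_jW_j$, since these are the largest guarantees. We obtain

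$$
\sum_{j\ge i}\bar p_j\phi_j\le\big(I(\pi,\sigma)+\kappa p_{\max}\big)(\bar P-t_i),
$$

so $I^{\rm flex}\ge\Psi-\kappa p_{\max}$.

Finally, $g(t)=\kappa t-\Psi-\varepsilon$ satisfies (2) by the definition of $\Psi$. Inequality (3) then reads $S_j^\pi-W_j-\tilde S_j^\sigma\le\Psi+\varepsilon+p_{\max}$. $\square$

### A.5. Overbooking

All upper bounds below use only scenarios with maximum service times, and they allow the policy to know the scenario.

**Proof of Theorem 5.** *Fixed order.* Let $j$ occupy one of the positions $r+1,\dots,k$ of the order $\pi$. If the first $k$ customers show up, feasibility gives $A_j+W_j\ge S_j^\pi$. If the last $k$ show up, we get $T\ge A_j+\bar P-S_j^\pi$. Hence $\bar P-T\le W_j$. Among these $n-2r$ customers, one has a guarantee of at most $W_{2r+1}$.

*Lower bound.* Apply Lemma 1 with the constant target $g=\bar W-3D^2/\bar P$. Condition (2) holds because every tail average of the guarantees is at least $\bar W$. With $G=g-p_{\max}$, we obtain $A_j^\pi\le(S_j^\sigma-G)^+$. The priority rule is feasible by Lemma 2(iii). The quantity $A_j^\pi+q(J_j^\sigma)$ is at most $\bar P-R$ if $A_j^\pi=0$, and at most $\bar P-G$ otherwise. Lemma 2(i) gives the claim.

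*Upper bound.* The $k$ longest services require $T\ge\bar P-R$. We may assume $T\le\bar P$. Any $k$ customers bring work at least $K=\bar P-rp_{\max}$. Suppose that the members of a set must be served within a given interval of length $\ell<K$ whenever they show up. The set then has fewer than $k$ members. They can all show up, so their work is at most $\ell$.

Let $T-K<t<K$. By this observation, the customers with $A_j+W_j+\bar p_j\le t$ have work at most $t$, and those with $A_j\ge t$ have work at most $T-t$. The customers with $A_j<t<A_j+W_j+\bar p_j$ therefore have work at least $\bar P-T$. Integrating over $t$ gives

$$
(\bar P-T)(2K-T)\le\sum_j\bar p_j(W_j+\bar p_j)\le\bar P(\bar W+p_{\max}).
$$

The claim follows from $2K-T\ge\bar P-2rp_{\max}$. $\square$

**Proof of Theorem 6.** *Upper bound.* Round down all appointment times, all start times, and $T$. Since services have length $1$ and guarantees are integers, the schedules remain feasible and finish by the rounded $T$. It suffices to bound the integer $b=n-T$. Clearly $b\le r$.

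Let $A_{(1)}\le\dots\le A_{(n)}$ be the sorted appointment times. For $i>r$, the last $n-i+1$ customers can all show up, so $A_{(i)}\le i-1-b$. Now let the $k$ earliest customers show up. The last $k-r=n-2r$ of them to be served start no earlier than $r,\dots,k-1$, respectively. Their appointment times sum to at most $\sum_{i=r+1}^kA_{(i)}$. Their total wait is therefore at least $(n-2r)b$. Hence $(n-2r)b\le\sum_{j>2r}W_j$.

Customer $j$ must start in the window $\{A_j,\dots,\min\{A_j+W_j,T-1\}\}$. Fix a residue modulo $k-1$, and cut $\{0,\dots,T-1\}$ just before every number with this residue. A piece of length $\ell\le k-1$ contains at most $\ell$ windows, since any $\ell+1$ customers can show up. Thus at least $n-T=b$ windows are cut. The window of $j$ is cut for at most $W_j$ residues. Summing over the residues gives $(k-1)b\le\sum_jW_j$. Therefore $b\le\lfloor M\rfloor$.

*Lower bound.* Write $w=W_n$, and now let $b$ denote the claimed lower bound. For any list $\pi$, we have $A_j^\pi\le(S_j^\pi-1)^+$, so Lemma 2 gives a feasible plan with $T\le n-1$. We may thus assume $b\ge2$. Then $2\le b\le w$ and $n-2r>12w$. Put

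$$
h=r-b,\qquad m=n-2h,\qquad E=3w^2.
$$

*Step 1: Forming three groups.* Say that a set of customers *supports* the integer $g$ if it has two orders with $S_j^\pi-S_j^\sigma+g\le W_j$ for all its members. This holds if all its guarantees are at least $g$. By the integer case of Lemma 1, with $D\le w$, it also holds for a set of size $l$ whose guarantees total at least $lg+E$.

We use the following observation. Suppose that the $l$ most patient members of a set support $g$, and that the $l$ least patient have total guarantee at most $lg+E$. Then some $l$ members support $g$ and have total at most $lg+E+w$. To see this, pass from the former subset to the latter by single exchanges, and stop when the total is first at most $lg+E+w$. The subset reached is either the initial one or has total above $lg+E$.

We claim that the customers can be split, for some $g\in\{1,\dots,b-1\}$, into

- a *head* of size $h$ that supports $g$,
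- a *middle* of size $m$ that supports $b$, and
- a *tail* of size $h$ that supports $b-g$.

By the choice of $b$, the $m$ largest guarantees total at least $(n-2r)b+12w^2\ge mb+E$. Since $k-1\ge n-2r$ and $m+h=k+b$, we also have

$$
\sum_jW_j\ge(k-1)b+12w^2\ge(m+h)b+3E+2w. \tag{6}
$$

If the $m$ least patient customers have total above $mb+E$, take them as the middle. All others then have $W_j\ge b$, and any split of them works with $g=1$. By (6), this case includes $h=0$.

Otherwise, the observation gives a middle that supports $b$ and has total at most $mb+E+w$. By (6), the other $2h$ customers total at least $hb+2E+w$. Let $\nu$ be their $h$-th largest guarantee. The observation gives a head that supports $\nu$ and has total at most $h\nu+E+w$. The tail then has total at least $h(b-\nu)+E$ and supports $b-\nu$. Every set supports $1$, so $g=\min\{\nu,b-1\}$ proves the claim.

*Step 2: The plan.* Concatenate the orders of the head, middle, and tail to obtain $\pi$ and $\sigma$. Put $d_j=S_j^\pi-g$ in the tail and $d_j=S_j^\pi$ elsewhere. In the tail, $d_j\ge n-h-g\ge k$. Use the appointment times $A_j=(d_j-W_j)^+$ and the priority rule with list $\pi$. Then

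$$
A_j\le(S_j^\sigma-g)^+\le h\ \text{ in the head},\qquad A_j\le(S_j^\sigma-b)^+\ \text{ elsewhere}. \tag{7}
$$

Since $q(J_j^\sigma)\le\min\{k,n-S_j^\sigma\}$ and $h+k=n-b$, Lemma 2(i) gives $T\le n-b$.

*Step 3: The guarantees.* It suffices to show $s_j\le d_j$ for every $j$ who shows up. Take $Q$ and $t$ from Lemma 2(ii). Suppose first that $Q$ lies entirely inside or entirely outside the tail. Its $\pi$-first member $i$ has $t\le d_i$ by Lemma 2(iii). Hence $s_j\le d_i+S_j^\pi-S_i^\pi=d_j$.

Otherwise, $j$ is in the tail and the $\sigma$-first member $i$ of $Q$ is not. If $A_i=0$, then case (a) of Lemma 2 holds with $t=0$, and $s_j\le k-1\le d_j$. So assume $A_i>0$.

In case (a), inequality (7) gives $t\le S_i^\sigma-g$. In case (b), the customer $l$ is in the tail, so

$$
A_i>A_l\ge n-h-g-w\ge h,
$$

where we used $m\ge2w$. Thus $i$ is in the middle, and $t<A_i+1\le S_i^\sigma-b+1\le S_i^\sigma-g$.

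Finally, $Q$ has at most $n-h-S_i^\sigma$ members outside the tail. Apart from $j$, it has at most $S_j^\pi-(n-h)$ members in the tail. In both cases, therefore,

$$
s_j\le t+S_j^\pi-S_i^\sigma\le S_j^\pi-g=d_j.\qquad\square
$$
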